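# Random-PExact = PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Probably Exact model (PExact), a learner must reach zero error using counterexamples drawn from an unknown distribution. Gavinsky and Owshanko proved that this is as hard as learning from adversarial counterexamples, and asked whether random hypotheses make it easier. We prove that a class is efficiently learnable in the random-PExact model if and only if it is efficiently PAC learnable. The model is therefore strictly stronger than the Exact model if one-way functions exist. It also follows that every PAC learnable class can be predicted on an endless stream of random examples with polynomial time per example, polynomial memory, and a polynomial expected number of mistakes in total.

We also characterize the power of hypotheses that toss any given number of coins. Finally, assuming one-way functions, we show that an adversary gains from knowing the coin tosses of an incomplete membership oracle in advance.

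## 1 Introduction

This paper studies the *random-PExact* model of Bshouty and Gavinsky [12]. Angluin's Exact model [2] differs from Valiant's PAC model [22] in two ways: an adversary picks the examples, and no error is tolerated. Blum [7] showed that Exact learning is harder if one-way functions exist. Which of the two differences is responsible?

The PExact model [9, 13] isolates this question. It keeps the demand for zero error, but draws each counterexample from a fixed unknown distribution. Bshouty, Jackson and Tamon [13] proved that it equals the Exact model for deterministic learners, and Gavinsky and Owshanko [14] proved this for all learners. These results suggest that the difficulty lies in exactness. In the random-PExact model, a hypothesis may also toss coins when it is evaluated. A restricted kind of such hypotheses was shown in [14] to add no power, and the general case was left open.

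We show that in the general case the conclusion is reversed. **Every PAC learnable class can be learned with zero error in the random-PExact model, in polynomial time and under every distribution.** The converse also holds. Our hypotheses are random at no more than two points of the domain.

The proof has two stages. Boosting first gives a hypothesis whose error is exponentially small. We then add a deliberate error that occurs only when the coins of the hypothesis satisfy a given circuit. Even one satisfying assignment makes this error far more likely than a genuine one, so the teacher's reply tells us whether the circuit is satisfiable. With this ability, an algorithm of Bshouty, Cleve, Gavaldà, Kannan and Tamon [11] removes the remaining error.

The result can also be stated without queries, in the prediction model of Haussler, Littlestone and Warmuth [19]. Schapire [21] proved that every PAC learnable class can be predicted on $m$ random examples with an expected number of mistakes polynomial in $\log m$. Bshouty [10] achieved this with time per trial also polynomial in $\log m$. Over the Boolean domain, we remove the dependence on $m$ from the mistakes, the time per trial and the memory simultaneously.

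We next consider hypotheses with $r$ coins. They learn exactly the classes that are both PAC learnable and Exact learnable with a satisfiability oracle for circuits on $r$ inputs. The equality PExact = Exact is the case $r=0$.

The second question in [14] is whether advance knowledge of coin tosses helps the adversary when the membership oracle is incomplete, as in Angluin and Slonim [5]. We show that it does, if this knowledge includes the oracle's coins and one-way functions exist.

The closest earlier results are those of [12]. They show that PAC learning implies learning with negligible error (the PAExact model), and learning with zero error under polybit distributions. Our main theorem needs neither the residual error nor the restriction on the distribution. Later work on random counterexamples [3, 8, 15] mainly bounds the number of queries. It is known that conditioning on an unlikely event can solve NP problems [17], and that an equivalence oracle can supply computational power [1]. The new step here is that PAC learnability is enough to give the learner access to this power.

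The resulting picture is as follows, where the non-implication assumes one-way functions.

$$\text{Exact}=\text{PExact}\quad\overset{\Rightarrow}{\not\Leftarrow}\quad\text{random-PExact}=\text{PAExact}=\text{PAC}$$

## 2 Preliminaries

We work throughout over the domain $X=\{0,1\}^n$. The target is a concept $t:X\to\{-1,+1\}$ from a class $C$. The learner is given $n$ and a bound $s$ on the size of $t$, and it may toss coins. Unless other parameters are named, *polynomial* means polynomial in $n$ and $s$. Hypotheses are arbitrary Boolean circuits, and logarithms are to base 2. For a distribution $D$ on $X$, we write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne t(x)]$.

In the ***PAC*** model, the learner receives labeled examples drawn from $D$. For every $t,D,\varepsilon,\delta$, it must output an $h$ with $\mathrm{err}(h)\le\varepsilon$ with probability at least $1-\delta$, in time polynomial in $n,s,1/\varepsilon,1/\delta$.

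In the ***Exact*** model, the learner submits a hypothesis $h$. The teacher says "Equivalent" if $h=t$, and otherwise returns a point of its choice on which they differ. We write $\mathrm{Exact}^r$ for the model in which the learner also has an oracle that decides satisfiability of circuits with at most $r$ inputs. The hypotheses cannot use this oracle. Here $r=r(n,s)$ is polynomially bounded and computable in polynomial time.

In the ***PExact*** model, the teacher holds a fixed unknown distribution $D$. It says "Equivalent" if $\mathrm{err}(h)=0$. Otherwise it returns a point drawn from $D$ conditioned on $h(x)\ne t(x)$.

In the ***random-PExact*** model, a hypothesis is a circuit $h(x,\rho)$, where $\rho$ is a string of fair coins. Its error is $\Pr_{x\sim D,\rho}[h(x,\rho)\ne t(x)]$. If the error is zero, the teacher says "Equivalent". Otherwise it draws independent pairs $(x,\rho)$ until $h(x,\rho)\ne t(x)$, and returns $x$. It does not reveal $\rho$. Our results hold whether or not it reveals $t(x)$. As in [12, 14], the learner is not charged for the teacher's sampling. We write $\mathrm{PExact}_r$ when hypotheses use at most $r$ coins, so $\mathrm{PExact}_0$ is the PExact model.

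A class is *learnable* in one of these query models if some algorithm, for every target and every admissible teacher, receives "Equivalent" in polynomial time with probability at least $0.9$. The learner sees when it has succeeded, so $O(\log(1/\delta))$ repetitions raise this probability to $1-\delta$.

In the ***stream*** model, there is an infinite sequence of trials. In each trial the predictor receives an independent point $x\sim D$, predicts its label, and is then told $t(x)$. A class is learnable in this model if, for every $t$ and $D$, one polynomial in $n$ and $s$ bounds the predictor's memory, its time per trial, and its expected number of mistakes over the entire sequence.

We use two known theorems. The first is stated in [11] for expected time, and our form follows by Markov's inequality.

**Theorem 1 (Bshouty, Cleve, Gavaldà, Kannan and Tamon [11])** *There is a randomized algorithm with a satisfiability oracle that learns every circuit with $n$ inputs and size at most $S$ in the Exact model, with probability at least $0.9$ and in time polynomial in $n$ and $S$.*

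**Theorem 2 (Blum [7]; see also [13])** *If one-way functions exist, then some class whose concepts have size polynomial in $n$ is PAC learnable but not Exact learnable.*

## 3 The Learning Algorithm

In this section we combine a PAC learner $A$ and an $\mathrm{Exact}^r$ learner $B$ into a $\mathrm{PExact}_r$ learner $ALG$. We also show that when $A$ exists, a suitable $B$ exists for some polynomial $r$.

Boosting alone cannot be enough. For any accuracy $2^{-k}$ that the learner can afford, $D$ may have many points of far smaller positive probability. However, the length $r$ of the witnesses that $B$ needs does not depend on $D$. We therefore boost only until genuine errors are too rare to hide a signal of strength about $2^{-n-r}$. The algorithm is shown in Figure 1, where $q$ bounds the running time of $B$.

```
ALG   [stop as soon as the teacher says "Equivalent"]
 1. Ask the two constant hypotheses. Let Z be the set of the
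    two counterexamples. Their labels are now known.
 2. Let k <- n + r + ceil(log q) + 16.
 3. Boost A to get h with err(h) <= 2^(-k)        [Lemma 3].
 4. Change h on Z so that it agrees there with the target.
 5. Run B for at most q steps:
 6.    If B asks an equivalence query, pass it to the teacher
          and give B the counterexample.
 7.    If B asks whether a circuit phi is satisfiable, ask
             h_phi(x, rho) = -h(x)  if x is in Z and phi(rho) = 1,
                              h(x)  otherwise.
 8.       Tell B "satisfiable" if the counterexample is in Z,
          and "unsatisfiable" if it is not.
```

Figure 1: The learning algorithm

We begin with the boosting step. Results of this kind are known [10, 12, 15]. We prove the form we need, using the clipped vote of Głuch and Urbanke [15].

**Lemma 3** *If $C$ is PAC learnable, then there is an algorithm that, given $k$, runs in time polynomial in $n,s,k$ and submits only deterministic hypotheses to a PExact teacher. With probability at least $0.99$, it either receives "Equivalent" or outputs a circuit $h$ with $\mathrm{err}(h)\le2^{-k}$.*

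**Proof:** Let $K=2k+10$. We maintain a vote $F:X\to\{-K,\dots,K\}$, initially zero, for $R=4K(K+1)$ rounds. For each integer $-K\le\theta\le K+1$, let $h_\theta$ be the hypothesis that is $+1$ exactly when $F(x)\ge\theta$. Let $E_\theta$ be the set on which it errs.

A round starts by asking all $2K+2$ hypotheses $h_\theta$. If none is accepted, every $E_\theta$ has positive probability. Asking $h_\theta$ for a uniformly random $\theta$ then gives a labeled example from the uniform mixture of the distributions $D|E_\theta$. We run $A$ on this mixture with $\varepsilon=1/(24(K+1))$ and $\delta=1/(100R)$, and obtain a hypothesis $g$. We replace $F$ by $F+g$, clipped to $[-K,K]$.

With probability at least $0.99$, all runs of $A$ succeed. Assume that they do. Then in each round $g$ has error at most $1/12$ under every $D|E_\theta$.

Let $m(x)=t(x)F(x)$ be the margin. For $0\le j\le K$ we have $\{m\le j\}=E_{j+1}\cup E_{-j}$, and so

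$$\Pr_D[g\ne t\text{ and }m\le j]\le\tfrac16\Pr_D[m\le j].\tag{1}$$

Define $\psi(m)=1-m$ for $m\le0$ and $\psi(m)=2^{-m}$ for $m\ge0$. Put

$$d(m)=\psi(m-1)-\psi(m)=\min(1,2^{-m}).$$

On $\{-K,\dots,K\}$, the function $d$ is a nonnegative combination of the indicators of $m\le j$ for $0\le j\le K$. Hence (1) gives

$$\mathbf E\big[d(m)\,\mathbf 1[g\ne t]\big]\le\tfrac16\,\mathbf E[d(m)].\tag{2}$$

Where $g$ is right, $\psi$ falls by $d(m+1)\ge d(m)/2$. Where $g$ is wrong, $\psi$ rises by $d(m)$. Clipping adds at most $2^{-K}$. The new margin $m'$ therefore satisfies

$$\psi(m')\le\psi(m)-\tfrac12d(m)+\tfrac32d(m)\,\mathbf 1[g\ne t]+2^{-K}.$$

Let $\Phi=\mathbf E[\psi(m)]$ and $\Phi'=\mathbf E[\psi(m')]$. By (2) and the inequality $\psi(m)\le(K+1)d(m)$,

$$\Phi'\le\Phi-\tfrac14\mathbf E[d(m)]+2^{-K}\le\Big(1-\frac1{4(K+1)}\Big)\Phi+2^{-K}.$$

Initially $\Phi=1$, so after $R$ rounds $\Phi\le(4K+5)2^{-K}\le2^{-k}$. We output $h_1$. It errs only where $m\le0$, and there $\psi\ge1$, so $\mathrm{err}(h_1)\le\Phi$. Each round adds one polynomial-size circuit to the circuit for $F$, so the running time is as claimed. ■

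This gives the following theorem of Schapire [21]. It spares us any assumption about how the concepts of $C$ are represented.

**Lemma 4** *If $C$ is PAC learnable, then its concepts have circuits of polynomial size.*

**Proof:** Apply Lemma 3 with $D$ uniform and $k=n+1$. With positive probability, the algorithm writes down a circuit of error less than $2^{-n}$. This circuit equals $t$. ■

We now turn the teacher into a satisfiability oracle.

**Lemma 5** *Suppose that $h$ agrees with $t$ on a set $Z$ with $D(Z)>0$. Let $\varphi$ be a circuit with at most $r$ inputs, and let $h_\varphi$ be as in Figure 1. If $\varphi$ is unsatisfiable, the teacher never answers $h_\varphi$ with a point of $Z$. If $\varphi$ is satisfiable, the answer is a point of $Z$ except with probability at most $2^r\,\mathrm{err}(h)/D(Z)$.*

**Proof:** Let $p$ be the fraction of assignments that satisfy $\varphi$. A random pair $(x,\rho)$ is an error with $x\in Z$ with probability $pD(Z)$. It is an error with $x\notin Z$ with probability $\mathrm{err}(h)$. If $p=0$, the first kind of error never occurs. Otherwise $p\ge2^{-r}$, and the answer lies outside $Z$ with probability

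$$\frac{\mathrm{err}(h)}{pD(Z)+\mathrm{err}(h)}\le\frac{2^r\,\mathrm{err}(h)}{D(Z)}.$$

■

**Lemma 6** *If $C$ is PAC learnable and $\mathrm{Exact}^r$ learnable, then $ALG$ learns $C$ in the $\mathrm{PExact}_r$ model.*

**Proof:** By repetition, we may assume that $B$ succeeds within $q$ steps with probability at least $0.99$. Clearly $ALG$ runs in polynomial time and its hypotheses use at most $r$ coins. We bound the four ways in which it can fail to receive "Equivalent".

First, one of the two constant hypotheses has error at least $1/2$. The points of probability less than $2^{-n-8}$ have total probability at most $2^{-8}$, so the counterexample to that hypothesis is such a point with probability at most $2^{-7}$. Except with this probability, $D(Z)\ge2^{-n-8}$.

Second, step 3 fails with probability at most $0.01$. Step 4 does not increase the error.

Third, suppose that neither of these failures occurs. By Lemma 5, each answer in step 8 is wrong with probability at most $2^{r-k+n+8}\le2^{-8}/q$. So with probability at least $1-2^{-8}$, the simulated run agrees with a run of $B$ that has a true oracle.

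Finally, consider the Exact teacher that imitates the PExact teacher on hypotheses of positive error, and gives any legal answer on other hypotheses. Against it, $B$ with a true oracle asks a hypothesis equal to $t$ with probability at least $0.99$. At that query or earlier, it asks a hypothesis of error zero, and $ALG$ receives "Equivalent".

The four failure probabilities sum to less than $0.1$. ■

We can now prove the main result.

**Theorem 7** *For every class $C$, the following are equivalent:*

1. *$C$ is PAC learnable.*
2. *$C$ is learnable in the random-PExact model.*
3. *$C$ is learnable in the stream model.*

**Proof:** (1 ⇒ 2) By Lemma 4 and Theorem 1, $C$ is Exact learnable with a satisfiability oracle in some polynomial time $r$. Such a learner asks only about circuits with at most $r$ inputs, so Lemma 6 applies.

(2 ⇒ 3) Let the learner run for at most $T$ steps. We may assume that every run asks at least one query. The predictor runs the learner until it asks a hypothesis $h$. It then predicts $h(x,\rho)$, with fresh coins $\rho$ in each trial.

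If $h$ has error zero, then almost surely there are no further mistakes. Otherwise, the point of the next mistake is distributed exactly as the teacher's answer, and the predictor gives it to the learner. If the learner halts or uses up its $T$ steps, the predictor starts a new attempt with fresh coins.

Each attempt costs at most $T$ mistakes, and is the last one with probability at least $0.9$. The expected number of mistakes is thus at most $T/0.9$. The memory and the time per trial are polynomial.

(3 ⇒ 1) Let $M$ bound the expected number of mistakes, and put $N=\lceil M/(\varepsilon\delta)\rceil$. Run the predictor for $j$ trials, where $j$ is uniform in $\{0,\dots,N-1\}$. Fix its memory and its coins for the next trial, and output the resulting prediction rule as a circuit. The expected error of this circuit is at most $M/N\le\varepsilon\delta$. Markov's inequality finishes the proof. ■

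The same proof works if all three learners have a membership oracle, since each simulation can pass the membership queries on. Combining Theorems 2 and 7 gives:

**Corollary 8** *If one-way functions exist, then the random-PExact model is strictly stronger than the Exact model.*

The question in [14] suggests the weaker assumption $P\ne NP$. We do not obtain the separation from that assumption. The next statement shows that some assumption is necessary, and that no relativizing proof can use this one.

**Proposition 9** *If $NP\subseteq BPP$, then random-PExact = Exact. There is also an oracle relative to which $NP\not\subseteq BPP$ and random-PExact = Exact.*

**Proof:** An Exact learner is always a random-PExact learner. Conversely, by Theorem 7 and Lemma 4, a random-PExact learnable class has circuits of polynomial size. If $NP\subseteq BPP$, Theorem 1 learns such a class without an oracle.

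For the second claim, let the oracle consist of a PSPACE-complete language $Q$ and a language $W$ with at most one string of each length. Learners and hypotheses may both use it. Adding a suitable string of length $m$ to $W$ changes the acceptance probability of a given polynomial-time machine on $1^m$ by at most $\mathrm{poly}(m)/2^m$. The usual diagonalization [6] therefore gives a $W$ for which the NP language $\{1^m: W\text{ contains a string of length }m\}$ is not in BPP relative to the oracle.

The proofs of Lemma 4 and of 2 ⇒ 3 ⇒ 1 relativize, so a random-PExact learnable class has oracle circuits of polynomial size. Only polynomially many strings of $W$ are short enough to matter to such a circuit, and they can be wired into it. The target is thus a polynomial-size circuit that uses only $Q$.

The majority vote of all circuits of that size that use only $Q$ and agree with the counterexamples so far is computable in polynomial space. Hence the learner can write it as a polynomial-size circuit that uses $Q$. Each counterexample eliminates at least half of the voters, so polynomially many queries suffice. ■

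## 4 Handling a Bounded Number of Coins

We now show that Lemma 6 describes all that the coins of a hypothesis can do. The next lemma is the majority argument of [14], with a satisfiability oracle replacing their restriction on hypotheses.

**Lemma 10** *If $C$ is $\mathrm{PExact}_r$ learnable, then it is $\mathrm{Exact}^r$ learnable.*

**Proof:** Let $L$ be a $\mathrm{PExact}_r$ learner that succeeds within $q$ steps with probability at least $0.99$. Let $S=(x_1,\dots,x_\ell)$ be a list of points labeled by $t$. The *ordered teacher* for $S$ answers $h$ with the first $x_i$ such that $h(x_i,\rho)\ne t(x_i)$ for some $\rho$. If there is none, it says "Equivalent". Each answer can be computed with $\ell$ oracle calls. Call a random tape *good* for $S$ if $L$, run with that tape, receives "Equivalent" from this teacher within $q$ steps.

Let $D_S$ choose entry $i$ of $S$ with probability proportional to $\lambda^i$, where $\lambda=2^{-r}/(200q)$. The random-PExact teacher for $D_S$ accepts the same hypotheses as the ordered teacher. If $i$ is the first entry on which $h$ can err, then errors on this entry have weight at least $2^{-r}\lambda^i$. Errors on later entries have total weight at most $2\lambda^{i+1}$. So the two teachers answer a query differently with probability at most $1/(100q)$. Hence a random tape is good for $S$ with probability at least $0.98$.

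Choose $N=1000q(n+1)$ independent tapes. By Hoeffding's inequality, fewer than $0.9N$ of them are good for a given $S$ with probability at most $e^{-0.0128N}$. There are at most $2^{3qn}$ lists of length $3q$. So with probability at least $0.9$, each such list has at least $0.9N$ good tapes. Assume that this holds.

The new learner keeps the list of counterexamples received so far. It runs $L$ with each tape against the ordered teacher for this list. If the run ends with a hypothesis $h$ being accepted, the tape votes for $h(\cdot,0^r)$. Otherwise it votes for the constant $+1$. The learner asks the majority of the votes and appends the counterexample to its list.

Suppose that the list grows to a list $S$ of length $3q$, and take a tape that is good for $S$. Its runs on $S$ and on the prefix $(x_1,\dots,x_i)$ agree up to the first query that cannot err on the prefix. Such a query exists because the tape is good, and it determines the vote at stage $i$. If this vote is wrong on $x_{i+1}$, then in the run on $S$ that query is answered with entry $i+1$. The run on $S$ has at most $q$ answers, so the tape votes wrongly at no more than $q$ stages.

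The total number of wrong votes is therefore at most $qN+0.1N\cdot3q=1.3qN$. But each of the $3q$ counterexamples requires at least $N/2$ wrong votes, a contradiction. ■

**Theorem 11** *A class is $\mathrm{PExact}_r$ learnable if and only if it is both PAC learnable and $\mathrm{Exact}^r$ learnable.*

**Proof:** One direction is Lemma 6. The other follows from Theorem 7 and Lemma 10. ■

**Corollary 12** *For $r=O(\log(n+s))$, $\mathrm{PExact}_r=\mathrm{Exact}$. If one-way functions exist, then for every $\alpha>0$ the model $\mathrm{PExact}_{\lfloor n^\alpha\rfloor}$ is strictly stronger than Exact.*

**Proof:** In the first case, exhaustive search replaces the oracle in Lemma 10. For the second, the class of Theorem 2 is $\mathrm{Exact}^{n^c}$ learnable for some constant $c\ge1$, by Lemma 4 and Theorem 1. We may assume $\alpha\le1$. Add irrelevant variables to bring their total number to $n^{\lceil c/\alpha\rceil}$. The padded class is still PAC learnable and not Exact learnable, and its oracle queries still need only $n^c$ inputs. Now apply Theorem 11. ■

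On a stream, counting the correct predictions can take the place of the coins. Call a predictor *mistake-driven* if its memory changes only in trials where it errs. Say that it *predicts deterministically* if each prediction is a function of its memory and the current point. It may still toss coins when it updates its memory.

**Theorem 13** *In the stream model, mistake-driven predictors that predict deterministically learn exactly the Exact learnable classes. If only one of the two restrictions is imposed, every PAC learnable class can be learned.*

**Proof:** The predictor in the proof of Theorem 7 is mistake-driven. When it is built from an Exact learner, it also predicts deterministically.

Conversely, a predictor with both properties gives a PExact learner, which asks the current prediction rule and feeds the counterexample back. A rule of positive error almost surely leads to another mistake. So if the expected number of mistakes is at most $M$, the learner receives "Equivalent" within $10M+1$ queries with probability at least $0.9$. By Corollary 12, the class is Exact learnable.

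It remains to learn a PAC learnable class with deterministic predictions. We simulate $ALG$ as in Theorem 7, but replace steps 7 and 8 by a delayed computation in the manner of Pitt [20]. To decide $\varphi$, predict with $h$ for $2^r$ trials and test one assignment in each trial. If a mistake occurs during these trials, start a new attempt. When $\mathrm{err}(h)\le2^{-k}$, an attempt is abandoned in this way with probability at most $q2^{r-k}\le2^{-16}$. Each attempt still makes polynomially many mistakes and is the last with probability at least $0.9$. ■

## 5 Handling the Incomplete Membership Oracle

In the model of [5], each point is independently marked *missing* before learning starts. We take the marking probability to be $1/2$. A membership query on a missing point is answered "don't know". Equivalence queries are answered as in the Exact model. An *online* adversary knows the marks only of the points queried so far. An *offline* adversary knows all coin tosses in advance, including the marks.

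We use secret tags to make membership queries useless, following Angluin and Kharitonov [4].

**Theorem 14** *If one-way functions exist, then some class is learnable from equivalence queries and incomplete membership queries against an online adversary, but not against an offline adversary.*

**Proof:** By [16, 18], there is a pseudorandom function family

$$F_w=(a_w,b_w):\{0,1\}^{3\kappa}\to\{0,1\}^\kappa\times\{-1,+1\}$$

with keys $w\in\{-1,+1\}^\kappa$. We encode triples $(u,v,i)$, where $u\in\{0,1\}^{3\kappa}$, $v\in\{0,1\}^\kappa$ and $0\le i\le\kappa$, as strings of length $n=O(\kappa)$. The *block* of $u$ consists of the $\kappa+1$ points $(u,a_w(u),i)$. On this block, the concept $t_w$ equals $b_w(u)$ for $i=0$ and $w_i$ for $i\ge1$. Outside the blocks it is $-1$. Its size is $\kappa$.

Against an online adversary, the learner repeatedly asks the hypothesis that is $+1$ only on the counterexamples received so far. Each new counterexample is positive, so it lies in a block. Whenever a new block appears, the learner queries its points with $i\ge1$. Their marks are independent of the history, so each bit of $w$ is revealed with probability $1/2$. After $\lceil\log(\kappa/\delta)\rceil$ blocks, the learner knows $w$ with probability at least $1-\delta$, and then it asks $t_w$. Each block supplies at most $\kappa+1$ counterexamples, so this takes polynomial time.

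Now let $w$ be uniformly random, and consider any learner that runs for $q=\mathrm{poly}(\kappa)$ steps. Call $u$ *dark* if its whole block is missing. The $2^{3\kappa}$ strings are dark independently, each with probability $2^{-\kappa-1}$. So, except with negligible probability, at least $q\kappa$ of them are dark.

The offline adversary draws a random list of $q\kappa$ distinct dark strings and divides it into $q$ batches of size $\kappa$. It answers the $j$th equivalence query with the first point $(u,a_w(u),0)$, for $u$ in batch $j$, on which the hypothesis errs. If there is none, we say that it is *stuck*, and it gives any legal answer. Call a membership query a *forgery* if it lies in the block of a string that is not on the list.

By symmetry, the list is uniformly distributed, and is independent of $w$ and of the marks outside the blocks. Until a forgery occurs or the adversary is stuck, the interaction can therefore be simulated efficiently with oracle access to $F_w$ alone. A query in a listed block is answered "don't know". A query outside the blocks is answered "don't know" or $-1$, according to a coin tossed once for that point. The simulator can recognize both stopping events.

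Replace $F_w$ by a truly random function $(a,b)$. The answers to queries that are not forgeries do not depend on the tags of unlisted strings, so a forgery occurs with probability at most $q2^{-\kappa}$. The bits $b(u)$ of batch $j$ are independent of the tags and of the $j$th hypothesis, so the adversary gets stuck with probability at most $q2^{-\kappa}$. By pseudorandomness, the probability that either event occurs in the real interaction is also negligible. The learner can receive "Equivalent" only if the adversary is stuck. ■

## 6 Conclusions and Open Problems

We have shown that random-PExact = PAC. When examples are random, demanding zero error excludes no PAC learnable class, provided that the learner may randomize its predictions or observe its successes. If it may do neither, the theorem of Gavinsky and Owshanko applies, and a distribution is as strong as an adversary.

By Theorem 7, separating random-PExact from Exact is the same problem as separating PAC from Exact. Whether $NP\not\subseteq BPP$ suffices for this is open, and by Proposition 9 a proof could not relativize. Theorem 14 uses an adversary who foresees the oracle's coins. We do not know whether one who foresees only the learner's coins can gain anything in that model.
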